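# A short proof of asymptotic normality for gradient descent in Gaussian random fields, with a corrected variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the value of a Gaussian random field with squared exponential covariance after one step of gradient descent. Chouza, Roberts and Zohren stated that this value is asymptotically normal in high dimension, using a saddle point expansion of its moment generating function. We give a short and complete proof. Subtracting from the field its regression on the initial gradient expresses the value exactly through a sample mean and one independent normal variable, and the classical central limit theorem then applies. The proof also shows that the originally printed formula for the limiting variance is incorrect. At the optimal learning rate, for example, the variance tends to $1-1/(2e)$ rather than $1+1/e$.

## 1 Introduction

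Gaussian random fields are among the few non-convex landscapes on which an optimization algorithm can be analyzed exactly. Chouza, Roberts and Zohren [1] used them as a toy model for loss functions in deep learning and studied the loss after one gradient step. Benning and Döring later derived step sizes from conditional expectations of random functions [2]. They also proved that the suitably scaled loss has a deterministic high-dimensional limit after any fixed number of steps, for a wide class of algorithms and isotropic fields [3]. That result is a law of large numbers, whereas the theorem of [1] concerns the fluctuations around the limit. We know of no other proof of that theorem, and of no earlier correction to it.

The setting is that of [1]. Let $\phi$ be the centered Gaussian field on $\mathbb R^N$ with covariance

$$K(\mathbf x,\mathbf y)=e^{-|\mathbf x-\mathbf y|^2/2},$$

taken as usual with smooth sample paths. For a fixed starting point $\mathbf x_0$ and a learning rate $\eta$, put

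$$\boldsymbol\Xi=\nabla\phi(\mathbf x_0),\qquad \Phi_1=\phi(\mathbf x_0-\eta\boldsymbol\Xi).$$

By stationarity we may assume $\mathbf x_0=\mathbf 0$.

Theorem 1 of [1] asserts that for $\eta=X/\sqrt N$ the variable $\Phi_1+\sqrt N Xe^{-X^2/2}$ has a centered normal limit. The variance of this limit is introduced there as the leading term of $\operatorname{Var}(\Phi_1)$ and is evaluated as $1+X^2e^{-X^2}$. **With that explicit formula the statement is false unless $X^2\in\{0,4\}$.** With the true limit of $\operatorname{Var}(\Phi_1)$ it holds for every $X$, with the same scaling and centering, and this is what we prove.

Section 2 recalls the facts about Gaussian fields that we need. In Section 3.1 we derive an exact expression for $\Phi_1$, and in Section 3.2 we deduce the theorem from it. The proof is complete at that point. Section 3.3 adds convergence of moments and treats the optimal learning rate. Section 3.4 compares the argument with that of [1] and confirms the corrected variance by a separate calculation.

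## 2 Gaussian random fields and their gradients

The difference quotients of $\phi$ are Gaussian and converge almost surely, so they also converge in $L^2$. Hence $\phi$ and $\boldsymbol\Xi$ are jointly Gaussian and centered, and their covariances are derivatives of $K$ (see [4] for background). Differentiating in $\mathbf y$ at $\mathbf 0$, and then in $\mathbf x$ at $\mathbf 0$, gives

$$\mathbf c(\mathbf x):=\mathbb E[\phi(\mathbf x)\,\boldsymbol\Xi]=\mathbf x\,e^{-|\mathbf x|^2/2},\qquad \mathbb E[\boldsymbol\Xi\boldsymbol\Xi^T]=I. \tag{1}$$

In particular, the coordinates of $\boldsymbol\Xi$ are independent standard normal variables.

We will also use that jointly Gaussian families are independent when they are uncorrelated. This splits a Gaussian field into a regression term and an independent residual. The device is classical, and [5] gives an account of it under the name of Matheron's rule.

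## 3 Theoretical results

### 3.1 Representation of the field after one step

By (1), the residual $\phi(\mathbf x)-\mathbf c(\mathbf x)^T\boldsymbol\Xi$ is uncorrelated with $\boldsymbol\Xi$ and has variance $1-|\mathbf c(\mathbf x)|^2\ge 1-1/e>0$. Dividing it by its standard deviation, we can write

$$\phi(\mathbf x)=\mathbf c(\mathbf x)^T\boldsymbol\Xi+\sqrt{1-|\mathbf c(\mathbf x)|^2}\;\zeta(\mathbf x), \tag{2}$$

where $\zeta$ is a continuous field, independent of $\boldsymbol\Xi$, and each $\zeta(\mathbf x)$ is standard normal.

The variable $Z=\zeta(-\eta\boldsymbol\Xi)$ is then standard normal and independent of $\boldsymbol\Xi$. Indeed, evaluation of a continuous function at a point is jointly measurable, so for Borel sets $A$ and $B$ Fubini's theorem gives

$$\mathbb P(\boldsymbol\Xi\in A,\ Z\in B)=\int_A\mathbb P\big(\zeta(-\eta\boldsymbol\xi)\in B\big)\,\mathbb P(\boldsymbol\Xi\in d\boldsymbol\xi)=\mathbb P(\boldsymbol\Xi\in A)\,\gamma(B),$$

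where $\gamma$ is the standard normal law. Setting $\mathbf x=-\eta\boldsymbol\Xi$ in (2), we obtain for every $N$ and $\eta$

$$\Phi_1=-\eta|\boldsymbol\Xi|^2e^{-\eta^2|\boldsymbol\Xi|^2/2}+\sqrt{1-\eta^2|\boldsymbol\Xi|^2e^{-\eta^2|\boldsymbol\Xi|^2}}\;Z. \tag{3}$$

### 3.2 Asymptotic normality of the field value

Fix a real number $X$ and define

$$\eta=\frac{X}{\sqrt N},\qquad \mu_N(X)=-\sqrt N\,Xe^{-X^2/2}, \tag{4}$$

$$\sigma^2(X)=1+X^2e^{-X^2}\Big(1-2X^2+\tfrac12X^4\Big). \tag{5}$$

**Theorem 1.** *With the definitions (4) and (5), as $N\to\infty$,*

$$\Phi_1-\mu_N(X)\xrightarrow{d}\mathcal N\big(0,\sigma^2(X)\big).$$

*Proof.* Let $S_N=|\boldsymbol\Xi|^2/N$ and $T_N=\sqrt N(S_N-1)$. The variable $S_N$ is the average of $N$ independent squares of standard normals, each with mean $1$ and variance $2$. By the central limit theorem, $T_N\xrightarrow{d}T\sim\mathcal N(0,2)$, and so $S_N\to1$ in probability.

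Equation (3) reads $\Phi_1=\sqrt N\,a(S_N)+b(S_N)Z$, where

$$a(s)=-Xs\,e^{-X^2s/2},\qquad b(s)=\sqrt{1-X^2s\,e^{-X^2s}}.$$

Let $q(s)=(a(s)-a(1))/(s-1)$, extended continuously by $q(1)=a'(1)$. Since $\mu_N(X)=\sqrt N\,a(1)$, we have

$$\Phi_1-\mu_N(X)=q(S_N)\,T_N+b(S_N)\,Z. \tag{6}$$

The two coefficients tend in probability to $a'(1)$ and $b(1)$. For each $N$, the variable $Z$ is standard normal and independent of $T_N$, so $(T_N,Z)$ converges in distribution to a pair of independent centered normals with variances $2$ and $1$. By Slutsky's lemma, (6) converges to a centered normal with variance

$$2a'(1)^2+b(1)^2=2X^2e^{-X^2}\Big(1-\tfrac12X^2\Big)^2+1-X^2e^{-X^2}=\sigma^2(X).\qquad\blacksquare$$

The treatment of the first term in (6) is the standard delta method, written out in full. Both it and Slutsky's lemma can be found in [6, Chapters 2 and 3].

### 3.3 Moments and the optimal learning rate

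Besides convergence in distribution, [1] makes assertions about the mean, the variance and the moment generating function. Their corrected forms also follow from (6).

For $s\ge0$ put $u=X^2s/2$. Then $|a'(s)|=|X|\,|1-u|\,e^{-u}\le|X|$, so $|q|\le|X|$. Since $0\le b\le1$,

$$|\Phi_1-\mu_N(X)|\le|X|\,|T_N|+|Z|.$$

For real $t$ and $N>4t^2$, the moment generating function of the $\chi^2$-distribution gives

$$\mathbb E\,e^{tT_N}=e^{-t\sqrt N}\big(1-2t/\sqrt N\big)^{-N/2}\longrightarrow e^{t^2}.$$

Using $e^{|y|}\le e^y+e^{-y}$ and the independence of $T_N$ and $Z$, we get

$$\limsup_{N\to\infty}\mathbb E\,e^{t|\Phi_1-\mu_N(X)|}<\infty\qquad\text{for every }t>0.$$

Thus each power and each exponential of $\Phi_1-\mu_N(X)$ is uniformly integrable for large $N$, and Theorem 1 implies convergence of its expectation. In particular,

$$\mathbb E[\Phi_1]-\mu_N(X)\to0,\qquad \operatorname{Var}(\Phi_1)\to\sigma^2(X),\qquad \mathbb E\,e^{t(\Phi_1-\mu_N(X))}\to e^{\sigma^2(X)t^2/2}\quad(t\in\mathbb R).$$

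The functions $b(s)$ and $q(s)=\int_0^1a'(1+\theta(s-1))\,d\theta$ are jointly continuous in $(X,s)$. The proof of Theorem 1 therefore also applies to $\eta=X_N/\sqrt N$ with $X_N\to X$, provided we center at $\mu_N(X_N)$.

The optimal learning rate $\eta_{opt}=(N+1)^{-1/2}$ found in [1] corresponds to $X_N=1+\mathcal O(N^{-1})$. Then $\mu_N(X_N)-\mu_N(1)\to0$, and we conclude that at this learning rate

$$\Phi_1+\sqrt{N/e}\ \xrightarrow{d}\ \mathcal N\Big(0,\,1-\frac1{2e}\Big).$$

### 3.4 Comparison with the original argument

The variance (5) differs from the one printed in [1] by

$$\sigma^2(X)-\big(1+X^2e^{-X^2}\big)=\tfrac12X^4(X^2-4)\,e^{-X^2}. \tag{7}$$

Limits in distribution are unique, so the printed statement holds exactly when $X^2\in\{0,4\}$.

The argument of [1] forms the covariance matrix of the $2N+2$ field values and gradient components at two points. It conditions on the initial value and gradient, and then integrates the initial value out again. The resulting integral for the moment generating function is correct, and it describes the same law as (3). The integral is then approximated by a saddle point expansion, without an error estimate, in which $|\boldsymbol\Xi|^2$ is replaced by $N$.

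That replacement discards the term $q(S_N)T_N$ in (6), which is in general of order one. What remains has variance $b(1)^2=1-X^2e^{-X^2}$, and the next line of [1] identifies this with $1+X^2e^{-X^2}$.

A repair along the same route would have to follow the displacement of the saddle point under a perturbation of order $\sqrt N$ in the exponent, and then bound the remainder. The proof above needs no block matrix conditioning, no transform and no asymptotic integration. Its only input about the field is (1), and it uses the central limit theorem only for squares of independent normals.

The correction can be checked against the closed form for the variance at finite $N$ given in [1], which is correct:

$$\operatorname{Var}(\Phi_1)=1+N\eta^2(N+1-2\eta^2)(1+2\eta^2)^{-N/2-2}-N^2\eta^2(1+\eta^2)^{-N-2}. \tag{8}$$

For $\eta^2=X^2/N$, expanding the logarithms gives

$$(1+2\eta^2)^{-N/2-2}=e^{-X^2}\Big(1+\frac{X^4-4X^2}{N}+\mathcal O(N^{-2})\Big),$$

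$$(1+\eta^2)^{-N-2}=e^{-X^2}\Big(1+\frac{X^4-4X^2}{2N}+\mathcal O(N^{-2})\Big).$$

Substituting in (8) yields $\operatorname{Var}(\Phi_1)=\sigma^2(X)+\mathcal O(N^{-1})$, in agreement with Section 3.3. The printed formula is what results from dropping the two $1/N$ corrections, although both are multiplied by factors of order $N$.

For $N=500$ and $X=1$, formula (8) gives $0.8163$ to four decimals. Our limit is $0.8161$, while the printed one is $1.3679$. The comparison of distribution functions in [1] was made at $\eta=0.1\,\eta_{opt}$. There the difference (7) is only about $-2\cdot10^{-4}$, too small for that experiment to reveal.

## 4 Conclusion

After one gradient step, the value of the field is an explicit function of the squared length of the initial gradient and of one independent normal variable. Asymptotic normality follows from the central limit theorem for that squared length. The limiting variance has two parts: $1-X^2e^{-X^2}$ from the portion of the field that the gradient does not predict, and $2X^2(1-X^2/2)^2e^{-X^2}$ from the fluctuation of the gradient's length. This establishes the asymptotic normality claimed in [1] for every rescaled learning rate and supplies the correct variance. The formulas of [1] for the mean and the optimal learning rate are unaffected.
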